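# Separating Depth from Conditioning in Stochastic Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SMVR method of Jiang et al. (2022) finds an $\epsilon$-stationary point of a composition of $K$ smooth stochastic maps with $\mathcal O(\epsilon^{-3})$ samples. Its hidden constant is exponential in $K$, even when every layer is nonexpansive. Under the same assumptions, we show that such growth is needed only when the composition itself is ill-conditioned. We introduce Lifted Multi-level Variance Reduction (LMVR), which uses one sample of one layer per iteration. With $\widetilde{\mathcal O}(\Delta\epsilon^{-3}+K\epsilon^{-2})$ samples in total, where $\Delta$ bounds the possible decrease of the loss, it finds a point that is stationary up to an error $\epsilon$ in each layer. For the usual gradient-norm criterion, a stage-wise variant needs $\mathcal O(K^5G^7\log(2KG)\,\epsilon^{-3})$ samples, where $G$ bounds the Jacobians of the partial compositions. No product of layerwise Lipschitz constants appears in either bound. We also prove that the first bound is optimal up to a logarithm, and that the factor $G^7\epsilon^{-3}$ in the second is optimal.

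## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}F(w)=f_K\circ\cdots\circ f_1(w),\tag{1}$$

in which the layers $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ are smooth, $d_0=d$ and $d_K=1$. A layer is observed through unbiased samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. In multi-step meta-learning or multistage risk evaluation, the depth $K$ is a number of steps and can be large.

Theorem 1 of Jiang et al. (2022) states that SMVR reaches $\mathbb E\|\nabla F(w)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3})$ iterations, which is the optimal power of $\epsilon$. Up to logarithms, its proof gives $L_1^6\epsilon^{-3}$ iterations, where $L_1$ grows like $L_f^{4K}+(2\mathcal L_f^2)^K$. Here $L_f$ is the Lipschitz constant of a layer and $\mathcal L_f$ is the mean-squared Lipschitz constant of its samples.

These products can be far larger than any amplification that occurs in (1). Let $y^0=w$, $y^i=f_i(y^{i-1})$ and $A_i=\nabla f_i(y^{i-1})$, so that $\nabla F(w)=A_1\cdots A_K$. We call

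$$G(w)=\max\Big\{1,\ \max_{i\le j}\|A_i\cdots A_j\|\Big\}$$

the *gain* at $w$, and write $G$ for an upper bound on it over all $w$. One can always take $G=\max\{1,L_f\}^K$, but much smaller values are possible. Gradient steps of standard length on a smooth convex expected loss have gain $1$, even if the sampled steps are expansive. Layers that become nonexpansive after $2$-bi-Lipschitz changes of coordinates have gain at most $4$, although $L_f^K$ may equal $4^K$.

**Table 1.** Total sample complexity for $L_f\ge1$, with the initial gap treated as a constant. The constant $\hat L\ge\mathcal L_f$ is a Lipschitz constant of every sampled map.

| Method | Criterion | Complexity |
|---|---|---|
| Nested-SPIDER (Zhang & Xiao, 2021) | gradient norm | $\mathrm{poly}(K)\,\hat L^{\Theta(K)}\epsilon^{-3}$ |
| SMVR (Jiang et al., 2022) | gradient norm | $\widetilde{\mathcal O}\big(\mathrm{poly}(K)(L_f^{24K}+(2\mathcal L_f^2)^{6K})\epsilon^{-3}\big)$ |
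| **Stage-wise LMVR (Theorem 2)** | gradient norm | $\mathcal O(K^5G^7\log(2KG)\epsilon^{-3})$ |
| **Lower bound (Theorem 3)** | gradient norm | $\Omega(G^7\epsilon^{-3})$ |
| **LMVR (Theorem 1)** | layerwise | $\widetilde{\mathcal O}(\epsilon^{-3}+K\epsilon^{-2})$ |
| **Lower bound (Theorem 3)** | layerwise | $\Omega(\epsilon^{-3}+K\epsilon^{-2}\log K)$ |

This leads to the following question.

> *Is a deep composition expensive because it has many layers, or only because it may amplify errors?*

We show that, up to polynomial factors, only the amplification matters. Our method treats the intermediate values as free variables and ties neighboring layers together with an exponential penalty. It then repairs one backpropagation equation at a time. The contributions are as follows.

1. We solve the forward and backward equations of (1) to accuracy $\epsilon$ in every layer. Apart from a logarithm, the $\epsilon^{-3}$ term of the cost is that of a *single-level* problem.
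2. For the gradient norm, we obtain a bound polynomial in $K$ and $G$. Without any information on $G$, the exponential factor is $L_f^{4K}$, and $\mathcal L_f$ no longer enters its base.
3. We prove lower bounds for both criteria against all randomized algorithms.

## 2 Related Work

### 2.1 Multi-Level Compositional Optimization

Yang et al. (2019) gave rates whose exponent deteriorates with $K$. Chen et al. (2021) and Balasubramanian et al. (2022) reported the level-independent exponent $\epsilon^{-4}$. Jiang et al. (2026) prove this rate without mean-squared smoothness, with constants exponential in $K$.

Zhang & Xiao (2021) reached $\epsilon^{-3}$ using large batches. Their bound is stated as $\mathcal O(K^4\epsilon^{-3})$ with the aggregate constants of the composition held fixed. Those constants contain products of samplewise Lipschitz constants, so the bound is polynomial in $K$ when all sampled maps are nonexpansive, and exponential in general. Jiang et al. (2022; 2025) obtained $\epsilon^{-3}$ with a constant batch size. These are the closest results to ours.

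### 2.2 Lifted Formulations and Technical Tools

Making intermediate states into variables is the idea behind multiple shooting (Bock & Plitt, 1984) and the method of auxiliary coordinates (Carreira-Perpiñán & Wang, 2014). Zeng et al. (2019) analyze block coordinate descent on such formulations. LeCun (1988) describes backpropagated vectors as multipliers. Exponential penalties go back to Kort & Bertsekas (1972). Our layerwise criterion is a backward error in the sense of Wilkinson (1963), and a blockwise version of the scaled KKT conditions of Cartis et al. (2013).

We use the STORM estimator (Cutkosky & Orabona, 2019) for both values and Jacobians, as SMVR does. Clipping is a known way to obtain high-probability bounds for it (Liu et al., 2023). We also borrow the hyperbolic-cosine potential of Pinelis (1994), the median-of-means rule of Hsu & Sabato (2016), and the final validation step of Ghadimi & Lan (2013). The lower bounds adapt the chains, soft truncation and Bernoulli masking of Carmon et al. (2020) and Arjevani et al. (2023).

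## 3 The Proposed Method

We fix the setting, explain where exponential factors come from, and then give the two algorithms. The proofs are in the appendices.

### 3.1 Notations and Assumptions

The matrix $\nabla f_i\in\mathbb R^{d_{i-1}\times d_i}$ is the transposed Jacobian. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The map $\Pi_\tau$ projects onto the Euclidean or Frobenius ball of radius $\tau$.

A *sample* is one independent draw of $\xi$ for one layer. It may be evaluated at two points. Samples are counted over all layers.

The assumptions are those of Jiang et al. (2022). Jacobian noise is measured in the Frobenius norm, as their variance recursion also requires.

**Assumption 1.** Each $f_i$ is $L_f$-Lipschitz and each $\nabla f_i$ is $L_J$-Lipschitz.

**Assumption 2.** The samples $f_i(x;\xi)$ and $\nabla f_i(x;\xi)$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_J^2$.

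**Assumption 3.** For all $x,y$,
$$\mathbb E\|f_i(x;\xi)-f_i(y;\xi)\|^2\le\mathcal L_f^2\|x-y\|^2,\qquad \mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|_F^2\le\mathcal L_J^2\|x-y\|^2.$$

**Assumption 4.** The initial point satisfies $F(w_1)-\inf F\le\Delta_F$.

Put $\sigma=\max\{1,\sigma_f,\sigma_J\}$, $\ell=\max\{1,\mathcal L_f\}$ and $J=\max\{1,\mathcal L_J\}$. By Jensen's inequality, each layer is $\ell$-Lipschitz and $J$-smooth. In our upper bounds, $\mathcal O(\cdot)$ hides only a fixed polynomial in $\sigma,\ell,J$, independent of $K$ and of the dimensions.

**Definition 1.** A *$\delta$-pass* at $w$ is a sequence $u^0=w,u^1,\dots,u^K$ with $\|u^i-f_i(u^{i-1})\|\le\delta$ for all $i$. Its *value* is $u^K$. An *$(\alpha,\delta)$-certificate* at $w$ is a $\delta$-pass together with vectors $v^0=0,v^1,\dots,v^K=1$ such that

$$\|\nabla f_i(u^{i-1})v^i-v^{i-1}\|\le\alpha(1+\|v^i\|),\qquad 1\le i\le K.\tag{2}$$

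Thus a certificate is a run of backpropagation that makes a small error in each layer and returns the gradient zero. The next lemma converts it to the usual criterion. Let $B(w)=\max\{1,\max_i\|A_i\cdots A_K\|\}$, so that $B(w)\le G(w)$.

**Lemma 1.** Let $u$ be a $\delta$-pass at $w$, and let $G\ge G(w)$.

(a) If $2JK^2G^2\delta\le1$, then $|u^K-F(w)|\le2KG\delta$.

(b) Let $v^0,\dots,v^K$ satisfy (2) with $v^K=1$, and put $\kappa=KG(\alpha+2JKG\delta)$. If $\kappa\le1/2$ or $v^0=0$, then $\|\nabla F(w)-v^0\|\le4B(w)\kappa$.

### 3.2 The Challenge

Nested estimators feed the estimate of one layer directly into the next. A step in $w$ therefore moves every intermediate point, and the size of this movement can be multiplied by $\mathcal L_f$ at each layer. The step must also be short enough for the smoothness constant of $F$, whose layerwise estimate is of order $L_f^{2K}$.

We avoid both effects by keeping two objects at each interface: an estimate $z^i$ of $f_i(u^{i-1})$, and a separate input $u^i$ for the next layer. Changing $z^i$ then moves nothing downstream.

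A penalty must keep $z^i$ within $\epsilon$ of $u^i$. A quadratic penalty needs a weight of order $\epsilon^{-2}$ to guarantee this, and its curvature would cost another factor $1/\epsilon$ in the analysis. We use instead

$$\Phi(e)=s\big(\cosh(\|e\|/s)-1\big),$$

with $s$ only logarithmically smaller than the tolerance. Its curvature is at most $(1+\|\nabla\Phi\|)/s$. A violation of (2) gives a descent slope with the same factor $1+\|\nabla\Phi\|$. One step size therefore works for multipliers of every magnitude.

### 3.3 Lifted Multi-Level Variance Reduction

The inputs are tolerances $\alpha,\delta\in(0,1]$, a budget $\Delta\ge\delta$ and a probability $p\in(0,1/2]$. Define

$$\rho_f=\frac\delta2,\quad \rho_J=\frac\alpha8,\quad Q=K+\frac\Delta\delta+\frac{J\Delta}\alpha,\quad \Lambda=2\ln\frac{250Q}{p},\quad H=\frac{J\sigma}{\alpha^2}+\frac{\ell\sigma}{\delta^2}+\frac{\ell^2}{\alpha\delta},$$

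$$s=\frac{\rho_f}\Lambda,\quad \eta=\frac1{1536\Lambda H},\quad \beta_f=\frac{12\Lambda\ell^2\eta^2}{\rho_f^2},\quad \beta_J=\frac{12\Lambda J^2\eta^2}{\rho_J^2},\quad T=\Big\lceil\frac{64\Delta}{\eta\alpha}\Big\rceil.$$

Layer $i$ stores estimates $z^i$ of $f_i(u^{i-1})$ and $M^i$ of $\nabla f_i(u^{i-1})$. When its input moves from $u$ to $u'$, it draws one sample and sets

$$\begin{aligned}
z^i&\leftarrow z^i+\Pi_{\rho_f/(2\Lambda)}\big[f_i(u';\xi)-f_i(u;\xi)+\beta_f(f_i(u;\xi)-z^i)\big],\\
M^i&\leftarrow M^i+\Pi_{\rho_J/(2\Lambda)}\big[\nabla f_i(u';\xi)-\nabla f_i(u;\xi)+\beta_J(\nabla f_i(u;\xi)-M^i)\big].
\end{aligned}\tag{3}$$

The estimates are initialized by a *sweep of order $n$* at $w$. It sets $u^0=w$ and, for $i=1,\dots,K$, computes $z^i$ and $M^i$ at $u^{i-1}$ and sets $u^i=z^i$. Each estimate is selected from $n$ group means, each an average of $\lceil576\sigma^2/\min\{\rho_f,\rho_J\}^2\rceil$ samples. We select the mean that is the center of the smallest ball containing more than half of the means.

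**Algorithm 1: LMVR$(w,\alpha,\delta,\Delta,p)$**

1. Perform a sweep of order $\lceil\Lambda\rceil$ at $w$, and record $z_0^K=z^K$. Keep $u^K=z^K$ throughout.
2. Repeat at most $T$ times:
   - If $z^K<z_0^K-\Delta$, return $u^0$ with the label *descent*.
   - Set $v^0=0$, $v^K=1$ and $v^i=\nabla\Phi(z^i-u^i)$ for $0<i<K$. Set $g^i=M^iv^i-v^{i-1}$.
   - If $\|g^i\|\le\frac\alpha2(1+\|v^i\|)$ for all $i$, return $u^0$ and $(u,v)$ with the label *stationary*.
   - Otherwise choose a violating $i$, move $u^{i-1}$ to $u^{i-1}-\eta g^i/\|g^i\|$, and apply (3) to layer $i$.
3. Return $u^0$ without a label.

An iteration changes only $g^{i-1}$, $g^i$ and $g^{i+1}$, so its arithmetic cost is also independent of $K$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\epsilon\in(0,1]$ and $p\in(0,1/2]$. Let $\Delta\ge\epsilon$ be such that no $\epsilon$-pass has a value more than $\Delta$ below that of an $\epsilon$-pass at $w_1$. Run LMVR$(w_1,\epsilon,\epsilon,\Delta,p)$ repeatedly until it reports *stationary*. The output is an $(\epsilon,\epsilon)$-certificate with probability at least $1-p$, and the expected number of samples is

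$$\mathcal O\Big(\Big(\frac{\Delta}{\epsilon^3}+\frac K{\epsilon^2}\Big)\log\frac{K+\Delta/\epsilon}{p}\Big).$$

**Remark.** If the loss $f_K$ takes values in $[0,1]$, then $\Delta=3$ is admissible at every depth, however expansive the layers are. In general, Lemma 1(a) allows $\Delta=\Delta_F+4KG\epsilon$ whenever $2JK^2G^2\epsilon\le1$. By Lemma 1(b), the certified point satisfies $\|\nabla F(w)\|=\mathcal O(K^2G(w)^3\epsilon)$. This involves only the gain at the returned point, which the algorithm need not know.

### 3.4 Small Gradients by a Stage-wise Method

For the gradient norm, we run LMVR in short stages, which keeps $\Lambda$ independent of $\epsilon$. Given $G\ge\sup_wG(w)$, replace $f_K$ by $f_K/G$ and set

$$\alpha=\frac{\epsilon}{24KG^2},\qquad\delta=\frac\alpha{2JKG},\qquad\Delta=20K\alpha,\qquad S=\Big\lceil\frac{2\Delta_F}{KG\alpha}\Big\rceil.\tag{4}$$

**Algorithm 2: Stage-wise LMVR**

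1. For $r=1,\dots,S$:
   - Let $w_r'$ be the point returned by LMVR$(w_r,\alpha,\delta,\Delta,1/2)$.
   - Perform fresh sweeps of order $n_1=\lceil\log_2(1300K^3G)\rceil$ at $w_r$ and $w_r'$. Let $w_{r+1}$ be the point with the smaller $z^K$.
2. Draw $r$ uniformly from $\{1,\dots,S\}$ and perform a sweep of order $\lceil\log_2(16K/p)\rceil$ at $w_r'$.
3. If $\|M^1\cdots M^K\|\le2\epsilon/(3G)$, return $w_r'$. Otherwise restart from $w_1$.

**Theorem 2.** Let Assumptions 1–4 hold, and let $0<\epsilon\le\min\{1,\Delta_F\}$ and $p\in(0,1/2]$. Algorithm 2 returns $w$ with $\|\nabla F(w)\|\le\epsilon$ with probability at least $1-p$. Its expected number of samples is

$$\mathcal O\Big(\frac{K^5G^7\Delta_F}{\epsilon^3}\log(2KG)+\frac{K^5G^6}{\epsilon^2}\log\frac1p\Big).$$

**Corollary 1.** Let $L=\max\{1,L_f\}$. Without any information on the gain, the same guarantee holds with expected sample complexity

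$$\mathcal O\Big(K^5L^{4K}\Big(\frac{\Delta_F}{\epsilon^3}\log(2KL^K)+\frac1{\epsilon^2}\log\frac1p\Big)\Big).$$

**Remark.** Since $\|\nabla F\|\le G$, the choice $p=\epsilon/(2G)$ gives $\mathbb E\|\nabla F(w)\|\le2\epsilon$ and affects only the lower-order term. We thus recover the rate of Jiang et al. (2022) under their assumptions. The constant is polynomial in $K$ whenever $G$ is, and in particular whenever $L_f\le1$.

Unlike SMVR, Algorithm 2 averages many samples at a fixed point in every stage. Appendix B shows that this averaging can be confined to the initialization, at the price of a factor $\log(KG\Delta_F/(\epsilon p))$ in place of $\log(2KG)$.

## 4 Lower Bounds

**Theorem 3.** There are numerical constants $c,C>0$ with the following property. Consider instances of unrestricted dimension whose constants in Assumptions 1–3 are at most $C$. Let a randomized algorithm draw at most $N$ samples.

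(a) Let $G\ge2$, $K\ge3\log_2G$, $\Delta_F\le1$ and $\epsilon\le c\Delta_F$. Suppose the algorithm finds $\|\nabla F(w)\|\le\epsilon$ with probability at least $4/5$ on every instance with gain at most $G$ and gap at most $\Delta_F$. Then
$$N=\Omega(G^7\Delta_F\,\epsilon^{-3}).$$

(b) Let $K\ge2$, $\Delta\le1$ and $\epsilon\le c\Delta$. Suppose the algorithm returns an $(\epsilon,\epsilon)$-certificate with probability at least $4/5$ on every instance satisfying the hypothesis of Theorem 1. Then
$$N=\Omega(\Delta\epsilon^{-3}+K\epsilon^{-2}\log K).$$
If $K\le\Delta/(8\epsilon)$, the first term is necessary even to output only a point that admits a certificate.

**Remark.** Taking $K=\lceil3\log_2G\rceil$ shows that the exponent $7$ in Theorem 2 is exact. For constant $p$, Theorem 1 is optimal up to its logarithm at every depth $K\ge2$, and up to a constant when $K\ge\Delta/\epsilon$. By Markov's inequality, the lower bounds also apply to the expected cost of algorithms with success probability $9/10$.

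## 5 Conclusion

Up to a logarithm, solving the stationarity equations of a $K$-level composition layer by layer costs as much as a single-level problem, plus the cost of estimating each layer once. Passing to a small gradient costs a polynomial in the depth and the gain, and the power of the gain is exactly seven. We have not determined the best power of $K$ in Theorem 2, or whether the logarithm in Theorem 1 is needed when $K<\Delta/\epsilon$.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Balasubramanian, K., Ghadimi, S., Nguyen, A. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.
- Bock, H., Plitt, K. A multiple shooting algorithm for direct solution of optimal control problems. *IFAC World Congress*, 1984.
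- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Carreira-Perpiñán, M., Wang, W. Distributed optimization of deeply nested systems. *AISTATS*, 2014.
- Cartis, C., Gould, N., Toint, Ph. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. *SIAM J. Optim.*, 2013.
- Chen, T., Sun, Y., Yin, W. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 2021.
- Cutkosky, A., Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Ghadimi, S., Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Hsu, D., Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
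- Jiang, W., Wang, B., Wang, Y., Zhang, L., Yang, T. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.
- Jiang, W., et al. Revisiting stochastic multi-level compositional optimization. *IEEE TPAMI*, 2025.
- Jiang, W., Yan, R., Yang, S., Wan, Y., Zhang, L., Li, Z. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- Kort, B., Bertsekas, D. A new penalty function method for constrained minimization. *IEEE CDC*, 1972.
- LeCun, Y. A theoretical framework for back-propagation. *Connectionist Models Summer School*, 1988.
- Liu, Z., Zhang, J., Zhou, Z. Breaking the lower bound with (little) structure: acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT*, 2023.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Wilkinson, J. *Rounding Errors in Algebraic Processes*. 1963.
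- Yang, S., Wang, M., Fang, E. Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.*, 2019.
- Zeng, J., Lau, T., Lin, S., Yao, Y. Global convergence of block coordinate descent in deep learning. *ICML*, 2019.
- Zhang, J., Xiao, L. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

## Appendix A. Proof of Theorem 1

We control the estimators, show that a potential decreases, and then analyze one run. To treat values and Jacobians together, let $(\psi,\mathcal L,\rho,\beta)$ stand for either $(f_i,\ell,\rho_f,\beta_f)$ or $(\nabla f_i,J,\rho_J,\beta_J)$. In the second case, norms are Frobenius norms. The choice of $\eta$ gives

$$2\sigma\beta\le\mathcal L\eta\le1,\qquad \beta_f\rho_f\le\frac{\eta\alpha}{64},\qquad \eta\le\frac s3,\qquad J\eta\le\frac\alpha{24}.\tag{5}$$

**Lemma 2.** For $t\ge1$, each estimate in a sweep of order $n$ has error greater than $t\rho/2$ with probability at most $(2t)^{-n}$.

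*Proof.* Condition on the input of the layer. By Chebyshev's inequality, a group mean has error greater than $t\rho/6$ with probability at most $1/(16t^2)$. At least half of the means do so with probability at most $2^n(16t^2)^{-n/2}=(2t)^{-n}$. Otherwise the selected ball has radius at most $t\rho/3$ and contains a mean with error at most $t\rho/6$. ∎

**Lemma 3.** Let $\Psi_\gamma(e)=\cosh(\|e\|/\gamma)$. If $\|h\|\le\gamma$, then
$$\Psi_\gamma(e+h)\le\Psi_\gamma(e)+\langle\nabla\Psi_\gamma(e),h\rangle+\Psi_\gamma(e)\|h\|^2/\gamma^2.$$
In particular, if $v=\nabla\Phi(e)$ and $\|h\|\le s$, then
$$\Phi(e+h)\le\Phi(e)+\langle v,h\rangle+(1+\|v\|)\|h\|^2/s.\tag{6}$$

*Proof.* With $r=\|e\|/\gamma$, the Hessian of $\Psi_\gamma$ has eigenvalues $\gamma^{-2}\cosh r$ and $\gamma^{-2}\sinh(r)/r\le\gamma^{-2}\cosh r$. Its norm at $e+th$ is therefore at most $\gamma^{-2}\exp(t)\Psi_\gamma(e)$. Apply Taylor's formula and $\int_0^1(1-t)\exp(t)\,dt<1$. For (6), use $\cosh r\le1+\sinh r=1+\|v\|$. ∎

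**Lemma 4.** Suppose an estimate $a$ has error $e=a-\psi(u)$ with $\|e\|\le\rho$, and let $\|u'-u\|=\eta$. Let $Y$ be its clipped increment in (3), let $e'=a+Y-\psi(u')$, and put $\gamma=\rho/\Lambda$. Then

$$\mathbb E\|Y\|^2\le4\mathcal L^2\eta^2=\frac{\beta\rho\gamma}3,\qquad \mathbb EY=\psi(u')-\psi(u)-\beta e+b\quad\text{with }\|b\|\le\frac{\beta\rho}6,$$

and $\mathbb E\Psi_\gamma(e')\le\Psi_\gamma(e)+\beta\exp(\Lambda/2)$.

*Proof.* The unclipped increment $X$ has mean $\psi(u')-\psi(u)-\beta e$. Minkowski's inequality and (5) give
$$(\mathbb E\|X\|^2)^{1/2}\le\mathcal L\eta+\beta(\sigma+\rho)\le2\mathcal L\eta.$$
Also $\|Y\|\le\|X\|$ and $\|Y-X\|=(\|X\|-\gamma/2)_+\le\|X\|^2/(2\gamma)$. The first two claims follow.

Next, $e'=(1-\beta)e+b+(Y-\mathbb EY)$. The last term is centered and has norm at most $\gamma$. Lemma 3 gives

$$\mathbb E\Psi_\gamma(e')\le\Big(1+\frac{\beta\Lambda}3\Big)\Psi_\gamma\big((1-\beta)e+b\big)\le\exp\Big(\frac{\beta\Lambda}2\Big)\Psi_\gamma\big((1-\beta)e\big)\le\exp\Big(\frac{\beta\Lambda}2\Big)\Psi_\gamma(e)^{1-\beta}.$$

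The second step uses $\|b\|/\gamma\le\beta\Lambda/6$, and the third uses the convexity of $\log\cosh$. The weighted AM–GM inequality finishes the proof. ∎

Call a state *accurate* if every value error is at most $\rho_f$ and every Jacobian error is at most $\rho_J$. Define the potential
$$P=z^K+\sum_{i=1}^{K-1}\Phi(z^i-u^i).$$

**Lemma 5.** An update from an accurate state decreases $P$ by at least $\eta\alpha/8$ in conditional expectation.

*Proof.* Let $i$ be the chosen layer. Write $g=g^i$, $h=-\eta g/\|g\|$ and $\omega=1+\|v^i\|$. Only the terms of $P$ containing $z^i$ or $u^{i-1}$ change.

Let $Y$ be the increment of $z^i$, so that $\|Y\|\le s/2$. Lemma 4 and smoothness give
$$\|\mathbb EY-\nabla f_i(u^{i-1})^\top h\|\le\tfrac12J\eta^2+\tfrac76\beta_f\rho_f,\qquad \mathbb E\|Y\|^2/s\le\tfrac13\beta_f\rho_f.$$
By (6), or directly if $i=K$, the expected change of the term containing $z^i$ is at most
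$$\langle\nabla f_i(u^{i-1})v^i,h\rangle+\omega\big(\tfrac12J\eta^2+\tfrac32\beta_f\rho_f\big).$$

Since $\|M^i\|\le2\ell$, we have $1+\|v^{i-1}\|\le\|g\|+2\ell\omega$. Moreover, $2\ell\eta^2/s\le4\ell^2\eta^2/s=\beta_f\rho_f/3$. By (6) and $\eta\le s/3$, the change of the term containing $u^{i-1}$ is at most
$$-\langle v^{i-1},h\rangle+\tfrac13\eta\|g\|+\tfrac13\omega\beta_f\rho_f.$$
For $i=1$ there is no such term, and this bound holds because $v^0=0$.

Accuracy gives $\langle\nabla f_i(u^{i-1})v^i-v^{i-1},h\rangle\le-\eta\|g\|+\eta\rho_J\omega$. Using $\|g\|>\alpha\omega/2$ and (5), the total expected change is at most

$$-\tfrac23\eta\|g\|+\omega\big(\eta\rho_J+\tfrac12J\eta^2+2\beta_f\rho_f\big)\le\omega\eta\alpha\big(-\tfrac13+\tfrac18+\tfrac1{48}+\tfrac1{32}\big)\le-\frac{\eta\alpha}8.\qquad∎$$

Call the label *stationary* valid if $(u,v)$ is an $(\alpha,\delta)$-certificate. Call the label *descent* valid if some $\delta$-pass at the returned point has a value more than $\Delta$ below that of some $\delta$-pass at $w$.

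**Lemma 6.** A run of Algorithm 1 returns a valid label with probability at least $1/2$, and an invalid label with probability at most $p/2$. Up to a numerical factor, it draws at most $\Lambda\big(H\Delta/\alpha+K\sigma^2(\alpha^{-2}+\delta^{-2})\big)$ samples.

*Proof.* The sample count is $T$ plus the cost of the sweep. We bound the probabilities of three bad events.

*Initialization.* By Lemma 2, some initial error exceeds $\rho/2$ with probability at most $2K2^{-\Lambda}\le2Q\exp(-\Lambda/2)$. Condition on an initialization for which this does not happen.

*Penalties.* Let $N\le T$ be the number of updates completed when the run first returns or first becomes inaccurate. Before each update we have $z^K\ge z_0^K-\Delta$, and an update changes $z^K$ by at most $s/2\le\Delta$. Hence $z_N^K\ge z_0^K-2\Delta$. Since $P_0=z_0^K$, Lemma 5 and optional stopping give

$$\frac{\eta\alpha}8\,\mathbb EN+\mathbb E\sum_{i<K}\Phi(z_N^i-u_N^i)\le2\Delta.\tag{7}$$

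Thus $\mathbb EN\le16\Delta/(\eta\alpha)$ and $\Pr(N=T)\le1/4$. Since $\Lambda\ge12$, (7) also gives

$$\Pr\Big(\max_i\|z_N^i-u_N^i\|>\rho_f\Big)\le\frac{4\Lambda\Delta}{\delta(\cosh\Lambda-1)}\le Q\exp(-\Lambda/2).$$

*Estimators.* Let $W$ be the sum of $\Psi_{\rho/\Lambda}$ over the $2K$ estimation errors. An update at one layer leaves the errors of all other layers unchanged. By (5), $\beta_f\mathbb EN\le\Delta/(2\delta)$ and $\beta_J\mathbb EN\le8J\Delta/\alpha$. Lemma 4 therefore yields

$$\mathbb EW_N\le\big(2K+(\beta_f+\beta_J)\mathbb EN\big)\exp(\Lambda/2)\le8Q\exp(\Lambda/2).$$

An inaccurate state has $W\ge\exp(\Lambda)/2$. So the state at time $N$ is inaccurate with probability at most $16Q\exp(-\Lambda/2)$.

The three bad events have total probability at most $19Q\exp(-\Lambda/2)\le p/2$. Outside them, the run ends at time $N$, and both the initial and the final $u$ are $\delta$-passes. A *descent* label is then valid. A *stationary* label is also valid, because the left side of (2) is at most $(\alpha/2+\rho_J)(1+\|v^i\|)$. A label is given whenever $N<T$, so a valid label has probability at least $1-1/4-p/2\ge1/2$. ∎

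Under the hypothesis of Theorem 1, a valid *descent* label is impossible. Each run therefore ends the procedure with probability at least $1/2$, and the expected number of runs is at most $2$. The probability of an invalid output is at most $2\cdot p/2=p$. The sample bound follows from Lemma 6 with $\alpha=\delta=\epsilon$. ∎

## Appendix B. Proofs of Lemma 1, Theorem 2 and Corollary 1

**Proof of Lemma 1.** (a) Let $x^i=u^i-y^i$. Then $x^0=0$ and $x^i=A_i^\top x^{i-1}+r^i$ with $\|r^i\|\le\delta+\frac J2\|x^{i-1}\|^2$. Hence
$$x^i=\sum_{j\le i}(A_{j+1}\cdots A_i)^\top r^j.$$
Suppose $\|x^j\|\le2KG\delta$ for all $j<i$. Then $\|r^j\|\le\delta+2JK^2G^2\delta^2\le2\delta$ for $j\le i$, so $\|x^i\|\le2KG\delta$. By induction this holds for all $i\le K$.

(b) Suppose $\kappa\le1/2$, so that the hypothesis of (a) holds. Then $v^{i-1}=A_iv^i+q^i$ with $\|q^i\|\le(\alpha+2JKG\delta)(1+\|v^i\|)$. With $V=\max_i\|v^i\|$, we obtain

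$$\|v^j-A_{j+1}\cdots A_K\|=\Big\|\sum_{i>j}A_{j+1}\cdots A_{i-1}q^i\Big\|\le\kappa(1+V).$$

It follows that $1+V\le1+B(w)+(1+V)/2$, and so $1+V\le4B(w)$. The case $j=0$ is the claim. If instead $\kappa>1/2$ and $v^0=0$, the claim follows from $\|\nabla F(w)\|\le B(w)$. ∎

**Proof of Theorem 2.** The rescaled objective $\bar F=F/G$ is $1$-Lipschitz. It has gain at most $G$ and $B(w)=1$, and the constants $\sigma,\ell,J$ remain valid. With (4), we have $\kappa=\epsilon/(12G)$. Lemma 1 gives three facts.

1. A certificate at $w$ implies $\|\nabla\bar F(w)\|\le\epsilon/(3G)$.
2. An accurate sweep at $w$ satisfies $\|M^1\cdots M^K-\nabla\bar F(w)\|\le\epsilon/(3G)$. To see this, take $v^{i-1}=M^iv^i$.
3. For $1\le t\le t_*:=1/(KG\alpha)$, the value of a $t\delta$-pass at $w$ is within $t\alpha$ of $\bar F(w)$.

*One stage.* Every run satisfies $\|w_r'-w_r\|\le T\eta\le R:=1281K$, and hence $|\bar F(w_r')-\bar F(w_r)|\le R$. Let $e=|z^K-\bar F(w)|$ be the error of a sweep of order $n_1$ at a point $w$. By Lemma 2 and fact 3, $\Pr(e>t\alpha)\le K2^{-n_1}t^{-2}$ for $1\le t\le t_*$. Therefore

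$$\mathbb E\min\{R,e\}\le\alpha+\alpha K2^{-n_1}+\frac{RK2^{-n_1}}{t_*}=\alpha\big(1+K2^{-n_1}(1+RKG)\big)\le2\alpha.$$

If $e,e'$ are the errors of the two sweeps, the selection rule ensures
$$\bar F(w_{r+1})\le\min\{\bar F(w_r),\bar F(w_r')\}+\min\{R,e+e'\}.$$
By fact 3, a valid *descent* label implies $\bar F(w_r')\le\bar F(w_r)-\Delta+2\alpha\le\bar F(w_r)-18K\alpha$. Writing $\pi_r$ for the probability of such a label in stage $r$, we get

$$\mathbb E\bar F(w_{r+1})\le\mathbb E\bar F(w_r)-18K\alpha\,\pi_r+4\alpha.$$

*One attempt.* Summing over the stages gives

$$\frac1S\sum_{r=1}^S\pi_r\le\frac{\Delta_F}{18KG\alpha S}+\frac29\le\frac14.$$

By Lemma 6, the randomly chosen stage has a valid *stationary* label with probability at least $1/4$. By Lemma 2, the final sweep is inaccurate with probability at most $p/8$. When it is accurate, facts 1 and 2 show that a certified point is accepted, and that any accepted point has $\|\nabla\bar F\|\le\epsilon/G$.

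An attempt thus terminates with probability at least $1/8$. The expected number of attempts is at most $8$, and the output is wrong with probability at most $p$.

*Cost.* Since $\alpha\ge J\delta$, we have $H\le3\ell^2\sigma/\delta^2$. Also $Q\le61JK^2G$. A stage therefore uses $\mathcal O(K\delta^{-2}\log(2JKG))$ samples. Substituting $\delta=\epsilon/(48JK^2G^3)$ and $S=\lceil48G\Delta_F/\epsilon\rceil$, the expected total is

$$\mathcal O\Big(\frac{J^2K^5G^6}{\epsilon^2}\Big(\frac{G\Delta_F}\epsilon\log(2JKG)+\log\frac1p\Big)\Big),\tag{8}$$

where the hidden constant now depends only on $\sigma$ and $\ell$. ∎

For the variant without stages, keep $\alpha$ and $\delta$ from (4) and take $\Delta=\Delta_F/G+2\alpha$. Fact 3 excludes a valid *descent* label. Repeating Algorithm 1 as in Theorem 1 then uses at most two sweeps in expectation, and Lemma 6 and fact 1 give the bound stated in Section 3.4.

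**Proof of Corollary 1.** Let $\tilde f_i(x)=L^{-i}f_i(L^{i-1}x)$. These layers are $1$-Lipschitz, so their gain is $1$, and they compose to $L^{-K}F$. The constants $\sigma$ and $\ell$ do not increase, and $J$ increases by a factor of at most $L^K$. Apply (8) with $G=1$, tolerance $L^{-K}\epsilon$ and gap $L^{-K}\Delta_F$. ∎

## Appendix C. Proof of Theorem 3

Notation is local to this appendix, and all hidden constants are numerical. We build a chain of $T$ hidden coordinates. The outer function is flat in the next coordinate until it receives a small signal from the inner function.

Fix three smooth functions on $\mathbb R$:

- a cutoff $\Gamma$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$;
- a nondecreasing step $\theta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- a nondecreasing ramp $\varphi\ge1$, whose derivative has compact support and equals $1$ on $[-1,2]$.

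For $r>0$ below a small numerical constant, put
$$\chi(x,z)=\varphi(x)-x\,\Gamma(x/r)\,\Gamma(z/r).$$
This function is nonnegative. It and its first derivatives are $\mathcal O(1)$, and its second derivatives are $\mathcal O(1/r)$. It equals $\varphi(0)$ when $|x|,|z|\le r$. Moreover, $\partial_x\chi=\varphi'(x)$ when $|x|\ge2r$ or $|z|\ge2r$.

Split the coordinates of $\mathbb R^{TD}$ into $T$ blocks of size $D$. Draw an index $j_t$ uniformly from block $t$, independently over $t$. Write $x_{[t]}=x_{j_t}$ and $x_{[0]}=2$, and let
$$C_t=\{x:\ x_{[k]}\ge2\text{ for }k<t,\ \ x_{[t]}=0\}.$$
Define

$$U(x,z)=-\sum_{t=1}^T\theta(x_{[t-1]})\,\chi(x_{[t]},z_{[t]}),\qquad V(x)=3r\sum_{t=1}^T\Gamma\big(4\operatorname{dist}(x,C_t)^2\big)\,e_{j_t}.$$

Let $R=a\sqrt T$, where $a\ge1$ is a numerical constant fixed below. Let $\pi(y)=\Gamma(\|y\|/R)\,y$. Let $q\ge0$ be the function with $q(0)=0$ and $\nabla q(x)=\Pi_R(x)/5$. Finally, set

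$$g(x)=V(\pi(x)),\qquad f(x,z)=U(\pi(x,z))+q(x),\qquad h(x)=f(x,g(x)).$$

**Lemma 7.**

(a) The quantities $\|g\|$ and $\|\nabla g\|_F$ and the Frobenius Lipschitz constant of $\nabla g$ are $\mathcal O(r)$. The function $f$ is $\mathcal O(\sqrt T)$-Lipschitz and $\mathcal O(1/r)$-smooth. Also $f\ge-\mathcal O(T)$ and $h(0)\le0$.

(b) If $\|x\|\ge R/2$ or $x_{[T]}<2$, then $\|\nabla h(x)\|>1/10$.

(c) Fix $n$ and take $D$ large enough. Suppose an algorithm makes at most $n$ exact first-order queries to $f$ and $g$, fewer than $T$ of them to $g$. Then its output $x$ has $\|\nabla h(x)\|>1/10$ with probability at least $9/10$.

*Proof.* (a) The sets $C_t$ are closed, convex and at mutual distance at least $2$. The squared distance to such a set has a $2$-Lipschitz gradient. The summands of $V$ therefore have separated supports, and their gradients are bounded and Lipschitz with numerical constants.

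The gradient of $U$ has at most $2T$ nonzero entries, each $\mathcal O(1)$. Each row of its Hessian has $\mathcal O(1)$ nonzero entries, each $\mathcal O(1/r)$. The Jacobian of $\pi$ has spectral norm $\mathcal O(1)$ and is $\mathcal O(1/R)$-Lipschitz. The chain rule gives the derivative bounds. The value bounds follow from $-\mathcal O(T)\le U\le0$.

(b) We have $\|\nabla(h-q)\|\le a'\sqrt T$ for a constant $a'$ independent of $a$. Choose $a=10(a'+1)$. If $\|x\|\ge R/2$, then $\|\nabla q(x)\|\ge R/10$, and so $\|\nabla h(x)\|\ge1$.

Otherwise $\pi$ is the identity near $x$ and near $(x,g(x))$. Let $t$ be the first index with $x_{[t]}<2$. If $|x_{[t]}|<2r$, then $\operatorname{dist}(x,C_t)\le1/2$, and hence $g(x)_{[t]}=3r$. In all cases, therefore, $\partial_x\chi(x_{[t]},g(x)_{[t]})=\varphi'(x_{[t]})$. Since $\theta(x_{[t-1]})=1$ and $\theta'\chi\ge0$,

$$\frac{\partial f}{\partial x_{[t]}}(x,g(x))\le-\varphi'(x_{[t]})+\frac{x_{[t]}}5\le-\frac15.$$

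The remaining part of $\nabla h$ is $\nabla g\,\nabla_zf$. At most one column of $\nabla g$ is nonzero and the entries of $\nabla_zf$ are $\mathcal O(1)$, so this part is $\mathcal O(r)$. The claim follows for small $r$.

(c) Consider a simulated run. After $t<T$ queries to $g$, answer the next query as follows.

- For a query to $f$, replace $U$ by its first $t$ summands plus the term $-\theta(x_{[t]})\varphi(0)$.
- For a query to $g$, replace $V$ by its first $t+1$ summands.

Given the transcript before this query, the indices $j_{t+1},\dots,j_T$ are still uniform. Call the query *lucky* if its image under $\pi$ has an entry of magnitude at least $r$ at one of these indices, in either argument. Since $\|\pi\|\le2R$, at most $4R^2/r^2$ entries are that large. A query is thus lucky with probability at most $4R^2/(r^2D)$.

Near a query that is not lucky, the simulated function equals the true one. Treat the output as one more query to $g$, and take $D\ge40(n+1)R^2/r^2$. With probability at least $9/10$, no query is lucky. The true and simulated runs then coincide, and the output has $\|x\|\ge R/2$ or $|x_{[T]}|<r$. Now apply (b). ∎

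**Adding noise.** For $\lambda\in(0,1]$, consider the layer $x\mapsto(x,\lambda g(x))$. Sample it as $(x,\lambda\xi g(x)/\nu)$, with the corresponding Jacobian, where $\xi\sim\mathrm{Bernoulli}(\nu)$ and $\nu=\lambda^2r^2$. By Lemma 7(a), Assumptions 2–3 hold with numerical constants.

Only samples with $\xi=1$ require queries to $g$, and each requires at most two. If $N\le T/(20\nu)$, Markov's inequality shows that fewer than $T/2$ such samples occur with probability at least $9/10$. Apply Lemma 7(c) to the algorithm halted before its $T$-th query to $g$. We conclude that

$$N\le\frac{T}{20\lambda^2r^2}\quad\Longrightarrow\quad\Pr\big(\|\nabla h(x)\|>1/10\big)\ge\frac45\tag{9}$$

for any point $x$ that the algorithm outputs. All other layers in the next two constructions are noiseless, and $w_1=0$.

**Proof of part (a).** Let $k=\lfloor\log_2G\rfloor-1$ and $A=2^k\in(G/4,G/2]$. Put $r=10\epsilon/A^2$ and $T=\lfloor c_1\Delta_F/(Ar)\rfloor$, where $c_1$ is a small numerical constant. For small $c$, we have $T\ge1$. Compose the following layers in order:

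1. $k$ copies of $x\mapsto2x$;
2. the noisy layer with $\lambda=1/A$;
3. $k$ copies of $(x,z)\mapsto(x,2z)$;
4. the layer $rf$;
5. $k$ copies of $y\mapsto2y$, followed by identities up to depth $K$.

Then $F(w)=Ar\,h(Aw)$ and $\nabla F(w)=10\epsilon\,\nabla h(Aw)$. The gap is $\mathcal O(ArT)\le\Delta_F$. The layer $rf$ is $\mathcal O(1)$-smooth, and its Lipschitz constant is $\mathcal O(r\sqrt T)=\mathcal O(\sqrt\epsilon A^{-3/2})\le1/A$.

It remains to check the gain. A block of consecutive layers within items 1–3 that contains the noisy layer has Jacobian $(2^iI,\ 2^{i+j}\nabla g/A)$ for some $i,j\le k$. Its norm is at most $2A$. Other blocks within items 1–3, and blocks within item 5, have norm at most $A$. A block that starts at $rf$ has norm at most $1$. Hence the gain is at most $2A\le G$.

By (9), success with probability $4/5$ requires
$$N>\frac{TA^2}{20r^2}=\Omega\Big(\frac{G^7\Delta_F}{\epsilon^3}\Big).$$

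**Proof of part (b), first term.** Suppose $K\le\Delta/(8\epsilon)$. Compose the noisy layer with $\lambda=1$, the layer $rf$, and $K-2$ identities. Take $r=c_2\epsilon$ and $T=\lfloor c_1\Delta/r\rfloor$, with $c_2$ fixed below. For small $c$, we have $T\ge1$ and the layer $rf$ is $1$-Lipschitz.

Every $\epsilon$-pass at $0$ has value at most $K\epsilon$, and every $\epsilon$-pass has value at least $-\mathcal O(rT)-K\epsilon$. The hypothesis of Theorem 1 therefore holds for small $c_1$.

In a certificate, each identity layer satisfies $1+|v^{i-1}|\ge(1-\epsilon)(1+|v^i|)$. Since $K\epsilon\le1/8$, this gives $|v^2|\ge3/4$. Dividing $v^1$ and $v^2$ by $v^2$ produces a $(2\epsilon,\epsilon)$-certificate for the two-level composition $rh$.

The gain and smoothness of this composition are bounded by numerical constants independent of $c_2$. Lemma 1(b) thus gives $r\|\nabla h(w)\|\le c_3\epsilon$ for a numerical constant $c_3$. With $c_2=10c_3$, every point that admits a certificate has $\|\nabla h(w)\|\le1/10$. By (9), $N>T/(20r^2)=\Omega(\Delta\epsilon^{-3})$.

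**Proof of part (b), second term.** Let $K\ge8$. Take constant scalar layers $f_i\equiv3\epsilon s_i$, where the $s_i$ are independent fair bits. Sample them as $3\epsilon s_i\xi/\nu$, with $\xi\sim\mathrm{Bernoulli}(\nu)$ and $\nu=9\epsilon^2\le1/2$. The variance is at most $1$, and the values of any two $\epsilon$-passes differ by at most $2\epsilon\le\Delta$. An $\epsilon$-pass determines all the bits.

Given the transcript, the bits are independent. A layer that returned only zeros in $n_i$ samples has posterior odds $(1-\nu)^{n_i}$ in favor of $s_i=1$. With probability at least $1/2$, there are at least $K/2$ such layers. In that case at least $K/4$ of them have $n_i\le4N/K$, and the conditional probability of guessing every bit is at most

$$\Big(1+\frac K4(1-\nu)^{4N/K}\Big)^{-1}.$$

This is at most $1/2$ if $N\le K\ln(K/4)/(8\nu)$, and the overall success probability is then at most $3/4$. Hence $N=\Omega(K\epsilon^{-2}\log K)$.

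The two arguments cover all depths. If $K<8$, the first applies and its bound dominates. If $K>\Delta/(8\epsilon)$, the second applies and its bound dominates. Otherwise both apply. ∎
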